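# Worst-Case Population Sizes for Differential Equation Approximations of Congestion and Concave Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error bounds for the mean-field approximation of a population game grow exponentially with the Lipschitz constant $L$ of the payoffs. We study whether this growth is real in congestion games with nondecreasing costs and in concave potential games. We fix the horizon, the protocol, the number of strategies, a bound on the payoffs and a small accuracy, and take the worst case over games and initial states. Call a protocol regular if its rates are smooth and positive and its payoff sensitivity is symmetric and positive definite, as for logit. In congestion games with a fixed resource structure, $O(L)$ agents suffice for every regular protocol, whereas Smith's protocol needs $\exp(\Theta(L))$ agents on a structure with six strategies. Over all concave potential games, a regular protocol needs either at most polynomially many agents or $\exp(\Theta(L^{1/3}))$, according to an explicit criterion. Logit with at least four strategies is of the second kind. In both exponential cases, there is a game with continuous payoffs whose population state remains random in the infinite-population limit.

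## 1 Introduction

Population games describe how many agents distribute themselves among $n$ strategies, with route choice as the classical application (Smith, 1984; Sandholm, 2010). Each of $N$ agents reconsiders its strategy at the ticks of its own Poisson clock, using a rule called the revision protocol. The vector $X^N$ of strategy shares is then a Markov process. It is usually analyzed through an ordinary differential equation $\dot x=\Phi(x)$.

### 1.1 Population Games and Mean-Field Approximation

When $\Phi$ is Lipschitz and $X^N(0)\to x(0)$, this practice is justified by

$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t\le T}|X^N(t)-x(t)|>\epsilon\Big)=0\qquad\text{for all }\epsilon,T>0. \tag{1}$$

Sandholm (2003) derived (1) from the work of Kurtz (1970), and Benaïm and Weibull (2003) obtained an exponential tail bound. Kara and Martins (2023) gave an elementary treatment built on a bound for the variance of $X^N$; see also Armbruster (2016).

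These arguments pass through Grönwall's inequality. If the payoffs are $L$-Lipschitz, the resulting bounds are informative only when $N$ is exponential in $L$. This matters because large $L$ is common: the delay on a road or a server rises sharply near capacity.

### 1.2 Towards the True Dependence on Steepness

In coordination games the exponential growth is real, since unstable equilibria magnify small fluctuations. Congestion games, and more generally concave potential games, have the opposite structure, in which a shift in behavior makes that shift less attractive. The usual mean dynamics converge in these games (Hofbauer and Sandholm, 2009; Fox and Shamma, 2013), so one might expect steepness to be harmless.

We show that this depends on the protocol. The table gives the worst-case number of agents needed for a fixed small error, with bounded payoffs and a fixed horizon. The terms regular and tame are defined in Section 2.

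| Games | Protocol | Agents needed |
|---|---|---|
| Congestion, any fixed structure | Regular, such as logit | $O(L)$ |
| Congestion, one structure with $n=6$ | Smith | $\exp(\Theta(L))$ |
| Concave potential | Regular and tame | At most $L^{O(1)}$ |
| Concave potential | Regular and not tame, such as logit with $n\ge4$ | $\exp(\Theta(L^{1/3}))$ |

Our lower bounds concern the variance of $X^N$, so no other deterministic approximation can avoid them. They also show that (1) can fail in these games when the payoffs are merely continuous.

Several earlier results go beyond Grönwall's inequality in other directions. Gast (2017) and Cohen and Huffman (2025) obtain long-run error rates for a fixed smooth and stable drift, rather than the worst-case dependence on its steepness. Roth and Sandholm (2013) drop the Lipschitz condition and approximate $X^N$ by a set of solutions. Random small-noise limits of non-Lipschitz equations go back to Bafico and Baldi (1982). Closest to our concern, Ohta and Sturm (2012) showed that gradient flows of convex functions need not be contractive in non-Euclidean norms. Their examples do not quantify how much expansion can accumulate.

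Section 2 sets out the framework. Section 3 states and proves the results.

## 2 Population Games with Finitely Many Agents

### 2.1 The Strategic Environment

Let $\Delta$ be the probability simplex in $\mathbb R^n$, with vertices $\mathbf e^i$. Put $\mathbb X^N=\Delta\cap N^{-1}\mathbb Z^n$ and $\mathbb R^n_0=\{y:\sum_iy_i=0\}$. Only payoff differences will matter, so we identify payoff vectors with their projections onto $\mathbb R^n_0$, and matrices act on this space. Norms are Euclidean.

A game is a map $\mathcal F:\Delta\to\mathbb R^n_0$, and we always require $|\mathcal F|\le1$. For $L\ge2$ we consider two classes.

- **Concave potential games, $\mathfrak P(L)$.** Here $\mathcal F=\nabla f$ for a concave $f$ on $\Delta$, and $\mathcal F$ is $L$-Lipschitz.
- **Congestion games, $\mathfrak C(L)$.** Fix a resource structure $b^1,\dots,b^m\in\{0,1\}^n$, where $b^k$ indicates the strategies that use resource $k$. Then $\mathcal F(x)=-\sum_k\mathcal D_k(b^k\cdot x)\,b^k$, with nondecreasing $L$-Lipschitz costs $\mathcal D_k:[0,1]\to\mathbb R$.

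Note that $\mathfrak C(L)\subseteq\mathfrak P(mnL)$. We write $L=\infty$ when only continuity is required.

### 2.2 The Revision Paradigm

Clocks tick at rate $\lambda$. At state $x$ and payoff $p$, a revising $i$-strategist moves to $j\ne i$ with probability $\mathcal T_{ij}(x,p)/\lambda$. The expected motion is

$$\mathcal V_i(x,p)=\sum_jx_j\mathcal T_{ji}(x,p)-x_i\sum_j\mathcal T_{ij}(x,p).$$

*Smith's protocol* is $\mathcal T_{ij}=[p_j-p_i]_+$.

A protocol is *regular* if, on $\Delta\times\{|p|\le2\}$, its rates are smooth and positive and $G:=D_p\mathcal V$ is symmetric and positive definite. One example is the logit protocol $\mathcal T_{ij}=\lambda e^{p_j/\vartheta}/\sum_ke^{p_k/\vartheta}$ with fixed $\vartheta>0$. Another is any smooth positive function of $p_j-p_i$ with positive derivative.

For a regular protocol, $\mathcal V=\nabla_pS$, where $S(x,p)=\int_0^1p\cdot\mathcal V(x,rp)\,dr$ is strongly convex in $p$. Let $S'''$ be its third derivative in $p$. We call the protocol *tame* if, whenever $|p|\le1$ and $v:=\mathcal V(x,p)\neq0$, there is a linear form $\ell$ such that

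$$S'''(u,u,u)=3\,\ell(u)\;u\cdot Gu\qquad\text{for all }u\in\mathbb R^n_0\text{ with }u\cdot v=0. \tag{2}$$

This is the vanishing of the classical cubic form of the level surfaces of $S(x,\cdot)$ (Nomizu and Sasaki, 1994), although we use no affine geometry. It holds if $\mathcal V$ is affine in $p$, and it holds automatically if $n\le3$.

Logit is not tame when $n\ge4$. Take $p=0$, $x_1=x_2=x_3\ne1/n$, and $u$ supported on $\{1,2,3\}$. Then $u\cdot v=0$, and $S'''(u,u,u)$ is a nonzero multiple of $u_1u_2u_3$. This vanishes on exactly three lines, which (2) does not allow.

### 2.3 The Population State as a Markov Process

The process $X^N$ jumps from $x$ to $x+(\mathbf e^j-\mathbf e^i)/N$ at rate $Nx_i\mathcal T_{ij}(x,\mathcal F(x))$. With $\Phi(x)=\mathcal V(x,\mathcal F(x))$, the process

$$W(t)=X^N(t)-X^N(0)-\int_0^t\Phi(X^N(r))\,dr$$

is a martingale. For bounded deterministic matrices $U(r)$,

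$$\mathbb E\Big|\int U\,dW\Big|^2=\frac1N\int\mathbb E\sum_{i,j}X^N_i\,\mathcal T_{ij}\,|U(r)(\mathbf e^j-\mathbf e^i)|^2\,dr. \tag{3}$$

We write $\operatorname{Var}[X]=\mathbb E|X-\mathbb EX|^2$.

## 3 Main Results

Our point of comparison is the following estimate.

> **The Variance Bound of Kara and Martins (2023, Lemma 1).** If $\Phi$ is $L_\Phi$-Lipschitz and $X^N(0)$ is deterministic, then $\operatorname{Var}[X^N(t)]\le(2\lambda t/N)\,e^{2L_\Phi t}$.

Fix $T>0$. For a class of games $\mathfrak G$, define

$$\mathcal E^N(\mathfrak G)=\sup_{\mathcal F\in\mathfrak G}\ \max_{x_0\in\mathbb X^N}\ \mathbb E\sup_{t\le T}|X^N(t)-x(t)|,$$

where $\dot x=\Phi(x)$ and $X^N(0)=x(0)=x_0$. Positive constants $c,C$ may change from line to line. They depend only on $n$, $T$, the protocol and the resource structure.

> **Theorem 1 (Congestion games).**
>
> (a) For every regular protocol and every resource structure, $\mathcal E^N(\mathfrak C(L))\le C\sqrt{L/N}$.
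>
> (b) For Smith's protocol, $\mathcal E^N(\mathfrak C(L))\le e^{CL}/\sqrt N$. There is a structure with $n=6$ and $m=11$ for which
> $$\mathcal E^N(\mathfrak C(L))\ge c\qquad\text{whenever }C\le N\le e^{cL}.$$

> **Theorem 2 (Concave potential games).** Consider a regular protocol.
>
> (a) If it is tame, then $\mathcal E^N(\mathfrak P(L))\le L^C/\sqrt N$.
>
> (b) If it is not tame, then $\mathcal E^N(\mathfrak P(L))\le e^{CL^{1/3}}/\sqrt N$, and
> $$\mathcal E^N(\mathfrak P(L))\ge c\qquad\text{whenever }C\le N\le e^{cL^{1/3}}.$$

> **Theorem 3 (Continuous payoffs).** Take either Smith's protocol and the class $\mathfrak C(\infty)$ on the structure of Theorem 1(b), or a regular protocol that is not tame and the class $\mathfrak P(\infty)$. There are a game in the class, a time $\tau\in(0,T]$ and convergent deterministic initial states $X^N(0)$ such that
> $$\liminf_{N\to\infty}\operatorname{Var}[X^N(\tau)]>0.$$
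> In particular, no deterministic path satisfies (1).

The games behind the lower bounds are built for the purpose, and we make no claim about typical games. We also do not claim that the polynomial bounds in parts (a) are optimal.

### 3.1 Proofs of the Upper Bounds

We first reduce the problem to the sensitivity of the differential equation to its initial state. We then bound this sensitivity in each setting.

#### 3.1.1 Deviation of $X^N$ from $x$

Let $\varphi_t$ be the flow of $\Phi$ on $\Delta$, and let $K$ be its largest Lipschitz constant over $t\in[0,T]$.

**Lemma 1.** *If $\Phi$ is $CL$-Lipschitz, then $\mathbb E\sup_{t\le T}|X^N(t)-x(t)|\le CK\sqrt{L/N}$.*

*Proof.* Divide $[0,T]$ into $\lceil L\rceil$ equal intervals $[t_k,t_{k+1}]$. Let $d_k$ be the supremum of $|X^N(t)-\varphi_{t-t_k}(X^N(t_k))|$ on the $k$th interval. Grönwall's inequality gives $d_k\le C\sup|W(t)-W(t_k)|$. Doob's inequality and (3) then give $\mathbb Ed_k\le C/\sqrt{LN}$. Telescoping through the points $\varphi_{t-t_k}(X^N(t_k))$ shows that $|X^N(t)-x(t)|\le K\sum_kd_k$. ∎

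Since $K\le e^{CL}$, the upper bound in Theorem 1(b) follows.

For the rest of Section 3.1 the protocol is regular. To bound $K$, we may assume that the game is smooth. In $\mathfrak C(L)$, mollify the costs and shrink them slightly. In $\mathfrak P(L)$, replace $f(x)$ by $\mathbb Ef((1-\rho)x+\rho Z)$, where $Z$ has a smooth density supported inside $\Delta$ and $\rho\to0$. The approximations stay in the class, and their flows converge.

Along a solution, write

$$p=\mathcal F(x),\quad v=\dot x,\quad A=-D\mathcal F(x),\quad B=D_x\mathcal V,\quad M=G^{-1}.$$

Then $A$ is symmetric, $0\preceq A\preceq CL\,I$ and $\dot p=-Av$. It suffices to bound the growth of solutions of

$$\dot y=(B-GA)y. \tag{4}$$

The velocity $v$ is one solution. For any solution,

$$\frac d{dt}\,y\cdot My=-2y\cdot Ay-S'''(\dot p,My,My)+O(|y|^2)\le C(1+|\dot p|)\,|y|^2. \tag{5}$$

#### 3.1.2 Sensitivity in Congestion Games

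**Lemma 2.** *In $\mathfrak C(L)$, we have $K\le C$.*

*Proof.* By (5), it suffices to show that $\int_0^T|\dot p|\le C$. We use a maximum over subspaces, a device borrowed from Graf (1990). It is related to the boundedness of successive projections proved by Aharoni, Duchet and Wajnryb (1984).

Freeze a value $G_0$ of $G$, and put $\|u\|_0^2=u\cdot G_0^{-1}u$. For $I\subseteq\{1,\dots,m\}$, let $d_I(u)$ be the distance in this norm from $u$ to $\{w\in\mathbb R^n_0:b^k\cdot w=0\text{ for }k\in I\}$. Then $d_I(u)^2$ is comparable to $\sum_{k\in I}(b^k\cdot u)^2$, uniformly in $G_0$. For a large constant $R$, define

$$\psi(u)=\max_I\{R^{|I|}-d_I(u)^2\},\qquad\beta(w)=\tfrac12\min_u\{\|u-w\|_0^2+\psi(u)\}.$$

Since $1\le\psi\le R^m$, the function $\beta$ is bounded and Lipschitz, and every minimizer $u$ satisfies $|u-w|\le C$. We claim that it also satisfies

$$(b^k\cdot u)(b^k\cdot w)\ge|b^k\cdot w|\qquad\text{for all }k. \tag{6}$$

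First suppose that $|b^k\cdot u'|=1$, and let $I$ attain $\psi(u')$. Then $d_I(u')^2\le R^{|I|}$, so $d_{I\cup\{k\}}(u')^2\le CR^{|I|}$ with $C$ independent of $R$. For large $R$, maximality forces $k\in I$. The function $\|u\|_0^2-d_I(u)^2$ is therefore constant on the line $u'+\mathbb R\,G_0b^k$. Hence $u'$ minimizes $\|u\|_0^2+\psi(u)$ on this line.

Now suppose that $b^k\cdot w>0$ and $b^k\cdot u<1$. Move $u$ in the direction $G_0b^k$ until $b^k\cdot u=1$. This does not increase $\|u\|_0^2+\psi(u)$, and it strictly increases $u\cdot G_0^{-1}w$. So $u$ was not a minimizer. The other sign is symmetric, which proves (6).

Take $w=\rho v$ for a constant $\rho\ge1$. By (6),

$$u\cdot\dot p\le-\sum_k\mathcal D_k'\,|b^k\cdot v|\le-c|\dot p|.$$

We have $\dot S=v\cdot\dot p+O(1)$ and $\dot v=G\dot p+O(1)$. Thus, for almost every $t$,

$$\frac d{dt}\big[\rho S-\rho^{-1}\beta(\rho v)\big]=w\cdot\dot p+(u-w)\cdot G_0^{-1}\dot v+O(\rho)\le-\big(c-C\|G-G_0\|\big)|\dot p|+C\rho.$$

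Divide $[0,T]$ into consecutive intervals on which $\int(1+|\dot p|)=\delta$, and one shorter final interval. On each, freeze $G_0$ at the left endpoint, so that $\|G-G_0\|\le C\delta$. For a small constant $\delta$, each full interval $[s,t]$ satisfies

$$c\delta\le\rho\,(S(s)-S(t))+C\rho\,(t-s)+C/\rho.$$

Choose $\rho$ so that the last term is at most $c\delta/2$, and sum. Since $S$ is bounded, so is the number of intervals. ∎

#### 3.1.3 Sensitivity in Concave Potential Games

For general concave potentials, we control the oscillation of the payoffs in mean square. Subscripts $s,t$ denote time.

**Lemma 3.** *In $\mathfrak P(L)$, we have $K\le e^{CL^{1/3}}$.*

*Proof.* Let $0<h\le1$. Concavity gives $f(x_{t+h})-f(x_t)\le p_t\cdot(x_{t+h}-x_t)$, that is,

$$\int_0^h(p_t-p_{t+s})\cdot v_{t+s}\,ds\ge0.$$

Strong convexity of $S$ in $p$ gives

$$S_t+Cs\ge S(x_{t+s},p_t)\ge S_{t+s}+(p_t-p_{t+s})\cdot v_{t+s}+c|p_t-p_{t+s}|^2.$$

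Integrate in $s$ and $t$, using $\int_0^T(S_t-S_{t+s})\,dt\le Cs$. As $G$ is Lipschitz in $(x,p)$, we obtain

$$\int_0^T\!\!\int_0^h\|G_{t+s}-G_t\|^2\,ds\,dt\le Ch^2.$$

Let $\widehat G_t=\int k(s)G_{t+hs}\,ds$, where $k$ is a fixed smooth probability density supported in $(0,1)$. Its derivative is $-h^{-1}\int k'(s)(G_{t+hs}-G_t)\,ds$. By the Cauchy–Schwarz inequality,

$$\int_0^T\|\widehat G-G\|^2\le Ch,\qquad\int_0^T\Big\|\frac{d\widehat G}{dt}\Big\|\le Ch^{-1/2}.$$

Since $|Ay|^2\le L\,y\cdot Ay$, solutions of (4) satisfy

$$\begin{aligned}\frac d{dt}\,y\cdot\widehat G^{-1}y&\le-2y\cdot Ay+C\|\widehat G-G\|\,|y|\,|Ay|+C\Big(1+\Big\|\frac{d\widehat G}{dt}\Big\|\Big)|y|^2\\&\le C\Big(1+\Big\|\frac{d\widehat G}{dt}\Big\|+L\|\widehat G-G\|^2\Big)|y|^2.\end{aligned}$$

Hence $\log K\le C(h^{-1/2}+Lh)$. Take $h=L^{-2/3}$. ∎

**Lemma 4.** *If the protocol is tame, then $K\le L^C$ in $\mathfrak P(L)$.*

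*Proof.* Put $\sigma=S(x,p)-\min_{|p'|\le2}S(x,p')$. Strong convexity gives $\sigma\le C|v|^2$ and places the minimizer within $C|v|$ of $p$. The choice $p'=p-cv$ gives $\sigma\ge c|v|^2$. Differentiating,

$$\dot\sigma\le-v\cdot Av+C|v|^2.$$

Let $t_1$ be the first time at which $|v|\le1/L$, or $T$ if there is none. After $t_1$ we have $|v|\le C/L$ and $|\dot p|\le C$, so (5) gives bounded growth. On $[0,t_1]$, the function $\delta:=1+v\cdot Av/|v|^2$ has integral at most $C\log L$. We now work on this interval.

Write $y=\beta v+y_\perp$ with $y_\perp\cdot Mv=0$. Put $u=My_\perp$ and $\omega=y_\perp\cdot My_\perp$. The quantity $\omega$ is the minimum of $(y-bv)\cdot M(y-bv)$ over $b$, and each $y-bv$ solves (4). Thus (5) gives

$$\dot\omega=-2y_\perp\cdot Ay_\perp-S'''(\dot p,u,u)+O(\omega).$$

Let $a=\dot p-\frac{\dot p\cdot v}{v\cdot Mv}Mv$. Then $a\cdot v=u\cdot v=0$ and $|a-\dot p|\le C\delta$. Polarizing (2),

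$$S'''(a,u,u)=\ell(a)\,\omega+2\ell(u)\,a\cdot Gu,\qquad a\cdot Gu=-v\cdot Ay_\perp.$$

By (2), $|\ell(u)|\le C\sqrt\omega$. The Cauchy–Schwarz inequality for $A$ therefore gives

$$\dot\omega\le(C\delta-\ell(a))\,\omega.$$

To integrate $\ell(a)$, take a $G$-orthonormal basis consisting of a multiple of $Mv$ and vectors $u_1,\dots,u_{n-2}$ with $u_i\cdot v=0$. Compute $\operatorname{tr}(M\dot G)$ in this basis, and apply (5) to $v$. The terms along $Mv$ cancel, leaving

$$\frac d{dt}\log\big((v\cdot Mv)\det G\big)=\sum_iS'''(a,u_i,u_i)+O(\delta)=n\,\ell(a)+O(\delta).$$

So $|\int_0^t\ell(a)|\le C\log L$, and $|y_\perp(t)|\le L^C|y(0)|$.

Finally, $|\beta(0)|\le CL|y(0)|$. Subtracting a constant multiple of $v$ from $y$ does not change $\dot\beta$, so differentiating $\beta=y\cdot Mv/(v\cdot Mv)$ gives $|\dot\beta|\le CL|y_\perp|/|v|\le CL^2|y_\perp|$. ∎

Lemmas 1–4 give all the upper bounds.

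### 3.2 Proofs of the Lower Bounds and of Theorem 3

We construct trajectories along which small deviations grow at a rate of order $1/\theta(t)$. The linearization is accurate only in a tube whose width is a power of $\theta(t)$. We let $\theta$ increase in time, so that the tube widens ahead of the growing deviation.

For a small constant $\tau\le T/2$ and a parameter $\varepsilon\in[0,\tau^6]$, put

$$\theta(t)=\varepsilon+[t]_+^6.$$

Let $\mathcal I=[-\tau,\tau]$ if $\varepsilon>0$, and $\mathcal I=(0,\tau]$ if $\varepsilon=0$. We take $\tau$ small enough that $\theta,\dot\theta\le1/2$, so constant factors can be absorbed into powers of $\theta$. Constants never depend on $\varepsilon$.

#### 3.2.1 Amplification of the Revision Noise

An *amplifier* is a family of games, indexed by $\varepsilon$, with the following data. Each game has a solution $x(t)$, $t\in\mathcal I$, whose coordinates are at least $c$, and matrices $J(t)$ with $\|J\|\le\theta^{-C}$. Let $U(t,s)$ be the transition matrix of $\dot y=Jy$, and put $\gamma(t)=\|U(\tau,t)\|$. We require:

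- **(A1)** $|\Phi(x(t)+y)-\Phi(x(t))-J(t)y|\le\theta(t)^{-C}\nu(t)|y|^{3/2}$ whenever $x(t)+y\in\Delta$, for some $\nu$ with $\int_{\mathcal I}\nu\le C$.
- **(A2)** $\gamma(t)\ge c\exp\big(c\int_t^\tau dr/\theta(r)\big)$.
- **(A3)** $\gamma(t)\,\|U(t,s)\|\le\theta(t)^{-C}\gamma(s)$ for $s\le t$.
- **(A4)** For some strategy $k$, we have $\mathcal T_{ik}(w,\mathcal F(w))\ge c$ for all $i\ne k$ and $w\in\Delta$.

**Lemma 5.** *Given an amplifier and $C\le N\le e^{c/\varepsilon}$, there are $s\in\mathcal I$ and a deterministic initial state within $C/N$ of $x(s)$ such that $\operatorname{Var}[X^N(\tau-s)]\ge c$. If $\varepsilon=0$, this holds for every $N\ge C$, and $s\to0$ as $N\to\infty$.*

*Proof.* On $[t,t+\theta(t)^{1/6}]$ we have $\theta\le65\,\theta(t)$. If this interval passes $\tau$, then $\theta(t)\ge c$. Thus (A2) gives $\gamma\ge c\exp(c\theta^{-5/6})$. In particular, for every exponent $C$,

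$$\theta^{-C}\le C'\gamma^{1/2}. \tag{7}$$

Let $\eta>0$ be small, and choose $s$ with

$$\int_s^\tau\gamma^2=\eta^2N.$$

By (A2), this is possible in the stated range of $N$, and $s\to0$ when $\varepsilon=0$.

On $[t,t+\theta(t)^C]\cap\mathcal I$, the function $\gamma$ changes by a bounded factor. So, for $t\in[s,\tau]$, either $\gamma(t)\le C$ or $\theta(t)^C\gamma(t)^2\le CN$. By (7), $\gamma\le CN^{2/3}$ on $[s,\tau]$. We take $N$ large enough that $\gamma/N\le\eta$ there.

Start the process at time $s$, at a point of $\mathbb X^N$ nearest to $x(s)$. Put $y=X^N-x$, and let $R$ be the remainder in (A1). Variation of constants gives $y=Z+Y$, where

$$Z(t)=U(t,s)y(s)+\int_s^tU(t,r)\,dW(r),\qquad Y(t)=\int_s^tU(t,r)R(r)\,dr.$$

Put $\zeta=\theta^{-C}/\gamma$ and $I(t)=\int_s^t\gamma|R|$. By (A3) and (3),

$$\mathbb E|Z(t)|^2\le C\eta^2\zeta(t)^2,\qquad|Y(t)|\le\zeta(t)I(t).$$

By (7), the integral of $\gamma\,\theta^{-C}\nu\,\zeta^{3/2}$ is bounded. Therefore (A1) yields

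$$I(t)\le I_0+CI(t)^{3/2},\qquad I_0:=2\int_s^\tau\gamma\,\theta^{-C}\nu\,|Z|^{3/2},\qquad\mathbb EI_0\le C\eta^{3/2}.$$

With probability at least $1-C\eta^{1/4}$, we have $I_0\le\eta^{5/4}$. On that event, continuity of $I$ gives $|Y(\tau)|\le I(\tau)\le2\eta^{5/4}$.

It remains to consider $\Xi=\int_s^\tau U(\tau,r)\,dW(r)$. Agents whose clocks have not ticked keep their strategies, so $\mathbb EX_i^N(r)\ge c$. Hence (3) and (A4) give $\mathbb E|\Xi|^2\ge c\eta^2$. The martingale defining $\Xi$ has jumps at most $C\eta$ and predictable quadratic variation at most $C\eta^2$. The Burkholder–Rosenthal inequality gives $\mathbb E|\Xi|^4\le C\eta^4$.

By the Paley–Zygmund inequality, two independent copies of $\Xi$ differ by at least $c\eta$ with probability at least $c$. These constants do not depend on $\eta$. Fix $\eta$ small enough. Two independent runs of $X^N$ then differ at time $\tau$ by at least $c\eta/2$ with probability at least $c/2$. ∎

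#### 3.2.2 An Amplifier for Smith's Protocol

Three lightly used strategies will take turns being slightly better than a heavily used one. Only the strategy whose turn it is responds strongly to a steep cost. Each response corrects the load on one resource, yet three consecutive corrections double the error.

**Lemma 6.** *For Smith's protocol, there is an amplifier with games in $\mathfrak C(C/\varepsilon)$ on a structure with $n=6$ and $m=11$.*

*Proof.* We name resources by the strategies that use them. There are three *steep* resources,

$$b^1=\{1,2,3\},\qquad b^2=\{1,2\},\qquad b^3=\{1,3\},$$

and eight *mild* ones: $\{5\}$, $\{6\}$, $\{j,5\}$ and $\{j,6\}$ for $j=1,2,3$. We will choose $\Omega$ large, then $\delta$ small, then $\tau$ small. The construction takes place on $[-2\tau,2\tau]$, or on $[0,2\tau]$ if $\varepsilon=0$.

*Step 1: the trajectory.* Define a phase by $\dot\phi=1/\theta$ and $\phi(\tau)=0$. For $j\le3$, prescribe

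$$p_j=\theta^3\Big(\cos\tfrac{2\pi}3\big(\phi-j+\tfrac12\big)-\tfrac12\Big),\qquad p_4=0,\qquad p_5=\tfrac14-t,\qquad p_6=-\frac{x_1p_5+\theta^2}{x_6}.$$

Thus $p_j>p_4$ exactly when $\phi\in(j-1,j)$ modulo 3, which we call turn $j$. Solve $\dot x=\mathcal V(x,p)$, starting at the left endpoint from $x_4=1-5\delta$ and $x_i=\delta$ for $i\ne4$. For $j\le3$,

$$\dot x_j=\theta^2+(x_1-x_j)p_5+O(\theta^3).$$

Since $\theta$ is nondecreasing, $x_j-x_1=O(\theta^3)$, and so $\dot x_j=\theta^2+O(\theta^3)$. Also $\dot x_5\ge c$ and $\dot p_5=-1$. As $\tau\to0$, we have uniformly $\dot x_6\to-3\delta/2$, $\dot p_6\to5/8$ and $\dot p_j\to0$. Every resource load is therefore strictly monotone in time. It decreases exactly when the resource is used by strategy 6.

*Step 2: the costs.* Since the loads are monotone, we can define each cost through its values along the trajectory. Let $\chi_j(\phi)\ge0$ be smooth, 3-periodic and supported in turn $j$, with integral $\Omega$ over a period. For the steep resources, set

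$$\mathcal D_j'(b^j\cdot x(t))=\chi_j(\phi)/\theta.$$

These costs change in time at rate $O(\theta)$.

Let the cost of each $\{j,6\}$ change at rate $-1/10$. The requirement $\mathcal F(x(t))=p(t)$ then determines the rates for $\{j,5\}$, $\{5\}$ and $\{6\}$, and it can be met initially by choosing their additive constants. As $\tau\to0$, these rates tend to $1/10$, $7/10$ and $-13/40$. Each rate has the sign of the corresponding load velocity. The mild costs are thus nondecreasing, with bounded slopes.

Extend all costs by constants. Each varies by $O(\tau)$, so $\mathcal F$ is everywhere close to $(0,0,0,0,\frac14,-\frac14)$. The game lies in $\mathfrak C(C/\varepsilon)$, and (A4) holds with $k=5$.

*Step 3: the remainder.* Put $A=-D\mathcal F(x(t))$ and $J=B-GA$, which is defined away from payoff ties. The slopes of the costs are locally Lipschitz in $t$ with constant $\theta^{-C}$, and the load speeds are at least $c\theta^2$. Hence

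$$|\mathcal F(x+y)-p+Ay|\le\theta^{-C}|y|^2.$$

This follows from Taylor's formula for $|y|\le\theta^C$, and from boundedness otherwise.

The map $\mathcal V$ is Lipschitz, and it is bilinear while the payoff ranking is unchanged. All payoff differences along the trajectory have size at least $c\theta^3|\sin2\pi\phi|$. So the remainder in (A1) is at most $\theta^{-C}|y|^2$ when $|y|\le\theta^C|\sin2\pi\phi|$, and it is always at most $\theta^{-C}|y|$. This gives (A1) with $\nu=|\sin2\pi\phi|^{-1/2}$. The integral $\int\nu\,dt=\int\nu\theta\,d\phi$ is bounded, because $\theta$ changes by a bounded factor in each turn.

*Step 4: growth.* For Smith's protocol,

$$G=\sum_{p_i<p_k}x_i(\mathbf e^k-\mathbf e^i)(\mathbf e^k-\mathbf e^i)^\top.$$

During turn $j$, only $j$ and 5 are better than 4, so $Gb^j=\mathbf e^j-\mathbf e^4+O(\delta)$. The linearized equation becomes

$$\frac{dy}{d\phi}=-\chi_j(\phi)\,(b^j\cdot y)\,\big(\mathbf e^j-\mathbf e^4+O(\delta)\big)+O(\theta)\,y,$$

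where the last constant depends on $\delta$. Use the coordinates $(y_1,y_2,y_3,y_5,y_6)$. With our order of parameter choices, the three turns act arbitrarily nearly as

$$y_1\leftarrow-y_2-y_3,\qquad y_2\leftarrow-y_1,\qquad y_3\leftarrow-y_1.$$

Their composition sends $(y_1,y_2,y_3)$ to $(y_2+y_3)(-1,1,1)$ and fixes $y_5,y_6$. It is diagonalizable with eigenvalues $2,1,1,0,0$.

Write $y=(a,y')$ in an eigenbasis, with $a$ belonging to the eigenvalue 2. Every period map sends the cone $\{|y'|\le a\}$ into the narrower cone $\{|y'|\le3a/4\}$, and multiplies $a$ there by at least $3/2$.

Let $\Pi$ be a product of $k$ period maps, and let $a_0\ge(3/2)^k$ be the first coordinate of $\Pi(1,0)$. The first coordinate of $\Pi y$ is a linear form that is nonnegative on the wide cone. It is therefore at most $2a_0a$ on the wide cone and at least $a_0a/4$ on the narrow one. It follows that $\|\Pi\|\le Ca_0$, and that $|\Pi y|\ge c\|\Pi\||y|$ on the narrow cone. Consequently

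$$\|\Pi\|\ge c(3/2)^k,\qquad\|\Pi'\Pi\|\ge c\|\Pi'\|\,\|\Pi\|$$

for any two such products. Incomplete periods contribute bounded matrices with bounded inverses. This proves (A2) and (A3). ∎

#### 3.2.3 An Amplifier for Regular Protocols That Are Not Tame

Here the payoffs oscillate with amplitude $\theta$ and frequency of order $\theta^{-2}$. A narrow ridge of the potential turns the deviation in step with this oscillation. Each rotation gains a factor of about $1+c\theta$, and the ridge needs curvature $\theta^{-3}$.

**Lemma 7.** *For every regular protocol that is not tame, there is an amplifier with games in $\mathfrak P(C\varepsilon^{-3})$.*

*Proof.* Condition (A4) follows from positivity of the rates. We first prescribe a trajectory and a Hessian along it, and then construct the potential.

*Step 1: the trajectory.* Choose $(x_*,p_*)$ at which (2) fails, with velocity $v_*\ne0$. A function that is linear on every plane is linear. So $S'''(u,u,u)/(u\cdot Gu)$ is nonlinear on some plane orthogonal to $v_*$. For a suitable $G$-orthonormal basis $u_1,u_2$ of this plane and $u=u_1\cos\phi+u_2\sin\phi$,

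$$S'''(u,u,u)=\kappa\cos3\phi+\text{a first harmonic},\qquad\kappa>0.$$

By continuity, we may assume that $x_*$ is interior and $|p_*|<1$.

Put $\bar p=p_*-tv_*$, and solve $\dot{\bar x}=\bar v:=\mathcal V(\bar x,\bar p)$ with $\bar x(0)=x_*$. Let $\bar G=G(\bar x,\bar p)$. Extend $u_1,u_2$ smoothly in $t$, keeping them $\bar G$-orthonormal and orthogonal to $\bar v$. Write $u'=\partial_\phi u$. Let $\pi(t,\phi)$ be the mean-zero periodic primitive, in $\phi$, of $\sin(3\phi)\,u'$. Then $\pi\cdot\bar v=0$.

At $t=0$, define $H(\phi)=S'''(\pi,u,u')$. Integrating by parts, its mean is the mean of $-\frac16\sin(3\phi)\,\partial_\phi S'''(u,u,u)$, namely $\kappa/4$.

We choose $\mu$ small and then $\tau$ small. The $O(\cdot)$ constants in Steps 1 and 2 depend on neither. Let $\dot\phi=\mu\theta^{-2}$, and set

$$p=\bar p+\theta\pi,\qquad\dot x=v:=\mathcal V(x,p),$$

with $x=\bar x$ at the left endpoint of $\mathcal I$. Since $\theta$ is nondecreasing, Grönwall's inequality gives $x-\bar x=O(\tau\theta)$. Consequently

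$$v=\bar v+O(\theta),\qquad G=\bar G+\theta S'''(\pi,\cdot,\cdot)+O(\tau\theta),\qquad\dot p=-v_*+\mu\theta^{-1}\sin(3\phi)\,u'+O(\tau), \tag{8}$$

with $S'''$ evaluated at $(x_*,p_*)$. For all $r,t$,

$$|\theta_t\pi_t-\theta_r\pi_r|\le C(1+\mu/\theta_r)\,|t-r|.$$

This follows from the derivative bound if $|t-r|\le\theta_r$, and from $\theta_t+\theta_r\le3|t-r|$ otherwise. Moreover, $(\theta_t\pi_t-\theta_r\pi_r)\cdot\bar v_r=\theta_t\pi_t\cdot(\bar v_r-\bar v_t)$. Hence

$$(p_t-p_r)\cdot v_r=(r-t)\big(|v_*|^2+O(\mu+\tau)\big),\qquad|p_t-p_r|\le C|t-r|/\theta_r. \tag{9}$$

*Step 2: the Hessian.* Let $z=\bar Gu$, and let $B$ and $M=G^{-1}$ be evaluated at $(x,p)$. From (8), $\dot p\cdot z=O(1)$ and

$$z\cdot Mz=1+O(\theta),\qquad z\cdot Mv=O(\theta),\qquad v\cdot M\dot z=O(\theta^{-1}).$$

Since $\bar GM\bar G=\bar G-(G-\bar G)+O(\theta^2)$, we also have

$$z\cdot M\dot z=-\mu\theta^{-1}\big(H(\phi)+O(\tau)\big)+O(1).$$

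Define $q=M(\dot z-Bz+\alpha z+\beta v)$, where the scalars $\alpha,\beta$ are determined by

$$q\cdot v=\dot p\cdot z,\qquad q\cdot z=-\frac{\mu\kappa}{8\theta}.$$

Solving these two equations gives

$$\alpha=\mu\theta^{-1}\big(H(\phi)-\kappa/8+O(\tau)\big)+O(1),\qquad\beta=O(\theta^{-1}),\qquad q=O(\theta^{-2}).$$

The integral $\int\mu\theta^{-1}(H-\kappa/4)\,dt=\int\theta(H-\kappa/4)\,d\phi$ is bounded over every interval, because $\theta$ is monotone and $H-\kappa/4$ has mean zero. So $\Lambda(t):=\int_t^\tau\alpha$ satisfies

$$\Lambda(s)-\Lambda(t)\ge c\int_s^t\frac{dr}{\theta(r)}-C\qquad(s\le t). \tag{10}$$

Form the two-column matrices $E=[v\ \ z]$ and $D=-[\dot p\ \ q]$. The matrix $E^\top D$ is symmetric. Its diagonal entries are positive, of orders $1$ and $\theta^{-1}$, and its off-diagonal entries are bounded. Thus $E^\top D\succeq c\operatorname{diag}(1,\theta^{-1})$. Let $P$ be the orthogonal projection onto $\{v,z\}^\perp$, and set

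$$A=A_0+\theta^{-3}P,\qquad A_0=D(E^\top D)^{-1}D^\top.$$

Then

$$Av=-\dot p,\qquad Az=-q,\qquad cI\preceq A\preceq C\theta^{-3}I,\qquad\|\dot A\|\le\theta^{-C}. \tag{11}$$

For the upper bound, $\|A_0\|\le C(|\dot p|^2+\theta|q|^2)$. For the lower bound, $c|y-Py|\le|A_0^{1/2}(y-Py)|\le|A_0^{1/2}y|+C\theta^{-3/2}|Py|$.

*Step 3: growth.* Put $J=B-GA$. Then $Jv=\dot v$ and $Jz=\dot z+\alpha z+\beta v$, so the moving plane spanned by $v$ and $z$ is invariant under $\dot y=Jy$.

Take a solution with $|y(s)|=1$. Let $y_\perp$ be its component $M$-orthogonal to the plane. As in Lemma 4,

$$\frac d{dt}\,y_\perp\cdot My_\perp\le-2y_\perp\cdot Ay_\perp+C\theta^{-1}|y_\perp|^2\le0,$$

because $y_\perp\cdot Ay_\perp\ge c\theta^{-3}|y_\perp|^2$. So $|Py(t)|\le C$ for $t\ge s$. Write $y=az+bv+Py$. The expressions $\dot a-\alpha a$ and $\dot b-\beta a$ are linear in $y$ and vanish on the plane. Therefore

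$$\dot a=\alpha a+O(\theta^{-C}),\qquad\dot b=\beta a+O(\theta^{-C}).$$

Integrating forward, and separately considering the solution that starts at $z(s)$, we obtain

$$ce^{\Lambda(s)}\le\gamma(s)\le\theta(s)^{-C}e^{\Lambda(s)}. \tag{12}$$

With (10), this proves (A2).

Integrating backward from $\tau$ gives $|a(t)|\le Ce^{-\Lambda(t)}\gamma(s)+\theta(s)^{-C}$. By (10), $\int_s^t\theta^{-1}e^{-\Lambda}\le Ce^{-\Lambda(t)}$, so $|b(t)|$ satisfies a bound of the same form. Next, $C\dot\theta/\theta\le6C\theta^{-1/6}\le c/\theta+C'$. Together with (10), this gives $\theta(s)^{-C}\le C'\theta(t)^{-C}e^{\Lambda(s)-\Lambda(t)}$. Thus

$$\|U(t,s)\|\le\theta(t)^{-C}e^{-\Lambda(t)}\gamma(s),$$

and (A3) follows from (12).

*Step 4: compatibility of the prescribed data.* We will construct the convex function $g=-f$ as an envelope. This follows the first-order interpolation method of Taylor, Hendrickx and Glineur (2017) and Azagra, Le Gruyer and Mudarra (2018).

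Put $g_t=-\int_0^tp\cdot v$. On the affine hull of $\Delta$, define

$$\Gamma_t(w)=g_t-p_t\cdot(w-x_t),\qquad Q_t(w)=\Gamma_t(w)+\tfrac12(w-x_t)\cdot A_t(w-x_t).$$

Integrating (9) gives $g_s-\Gamma_t(x_s)\ge c(t-s)^2$. Choose a large constant $\Omega$, then a large exponent $k$, and put $\rho_t=\theta_t^k$. Define

$$h_s(w)=Q_s(w)+\Omega\theta_s^{-3}\frac{r^3}{r+\rho_s^2},\qquad r=|w-x_s|.$$

The fraction has second derivative in $[0,2]$ and is at least $(r^2-\rho_s^4)/2$. So $h_s$ is strongly convex, with Hessian at most $C\theta_s^{-3}$. For $|y|\le\rho_t^2$, define the affine function

$$\Gamma_{t,y}(w)=Q_t(w)-\tfrac12\big|A_t^{1/2}(w-x_t-y)\big|^2-|y|^3/\rho_t.$$

We claim that $\Gamma_{t,y}\le h_s$ for all $s,t$. Put $d=|t-s|+r$, so that $|w-x_t|\le Cd$.

Suppose that $d\ge\rho_t$. Since $\rho$ is 1-Lipschitz, $\rho_s\le2d$. By (9),

$$h_s(w)-\Gamma_t(w)\ge c(t-s)^2-C|t-s|\,r/\theta_s+\tfrac12\Omega\theta_s^{-3}(r^2-\rho_s^4)\ge c'd^2.$$

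On the other hand, $\Gamma_{t,y}(w)-\Gamma_t(w)\le A_ty\cdot(w-x_t)\le C\theta_t^{-3}\rho_t\,d^2$. This is smaller when $k$ is large.

Suppose that $d<\rho_t$. Since $Av=-\dot p$, we have $\partial_sQ_s(w)=\frac12(w-x_s)\cdot\dot A_s(w-x_s)$. Also $|t-s|\le C|x_t-x_s|$. Hence

$$|Q_s(w)-Q_t(w)|\le\theta_t^{-C}\big(r^3+|w-x_t-y|^3+|y|^3\big),$$

with $C$ independent of $k$. The last term of $h_s$ is at least $r^3/(2\rho_t)$, so it absorbs the first error for large $k$. Since $A_t\succeq cI$ and $|w-x_t-y|\le C\rho_t$, the two terms subtracted in $\Gamma_{t,y}$ absorb the other errors. This proves the claim.

When $\varepsilon=0$, we also include $h_0(w)=\Gamma_0(w)+\Omega|w-x_0|^2$. The first case applies to it, because $d\ge t\ge\rho_t$ and $|p_t-p_0|\le Ct$.

*Step 5: the game.* Let $h_s^*(\xi)=\max_w\{\xi\cdot w-h_s(w)\}$ for $\xi\in\mathbb R^n_0$, and set

$$g(w)=\max_{|\xi|\le1}\Big\{\xi\cdot w-\sup_sh_s^*(\xi)\Big\}.$$

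This is the supremum of the affine functions of slope at most 1 that lie below every $h_s$.

If $\varepsilon>0$, all the $h_s^*$ are $c\varepsilon^3$-strongly convex, so $\nabla g$ is $C\varepsilon^{-3}$-Lipschitz. If $\varepsilon=0$, then $\limsup_{s\to0}h_s^*(\xi)\le\xi\cdot x_0-g_0\le h_0^*(\xi)$, so the supremum over $s$ is attained. It is then strictly convex in $\xi$. The maximizing $\xi$ is unique, and $g$ is continuously differentiable. In both cases, $\mathcal F=-\nabla g$ belongs to $\mathfrak P(C\varepsilon^{-3})$.

Since $|p_*|<1$, the slopes of the $\Gamma_{t,y}$ are at most 1. Hence $\Gamma_{t,y}\le g\le h_t$, which gives

$$|g(x_t+y)-Q_t(x_t+y)|\le\theta_t^{-C}|y|^3\qquad(|y|\le\rho_t^2).$$

By convexity, each directional derivative of $g$ is at most the forward difference quotient with step $|y|^{3/2}$. Applying this in all directions, we get

$$|\mathcal F(x_t+y)-p_t+A_ty|\le\theta_t^{-C}|y|^{3/2}$$

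for $|y|\le\rho_t^2/2$. The bound extends to larger $y$ by boundedness. So $x(t)$ solves the mean dynamic of this game. Since $\mathcal V$ is smooth, (A1) holds with $\nu=1$. ∎

#### 3.2.4 Completion of the Proofs

Apply Lemma 5 with $\varepsilon=C/L$ in Lemma 6, and with $\varepsilon=(C/L)^{1/3}$ in Lemma 7. The ranges of $N$ in the theorems are empty unless $L$ is large. For any deterministic $a\in\Delta$ we have $\mathbb E|X^N-a|\ge\operatorname{Var}[X^N]/\sqrt2$. Since $\tau-s\le T$, the lower bounds in Theorems 1(b) and 2(b) follow.

For Theorem 3, take $\varepsilon=0$. The game does not depend on $N$, the times $s=s_N$ tend to zero, and the initial states converge to $x(0)$. Moreover, $\mathbb E|X^N(\tau)-X^N(\tau-s_N)|\le Cs_N\to0$. Lemma 5 therefore gives $\liminf_N\operatorname{Var}[X^N(\tau)]>0$. ∎
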